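# When can splitting find the minimum norm zero of a sum of two monotone operators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas–Rachford splitting finds a zero of the sum of two maximal monotone operators $A$ and $B$ whenever one exists. We show that the zero of minimum norm cannot be found in the same generality. Fix $B$ on a separable Hilbert space, and assume that the space is finite-dimensional or that the domain of $B$ has an interior point. We prove that some method using approximate resolvents of $A$ converges to the minimum norm zero, for every $A$ for which a zero exists, if and only if $B$ is strictly monotone on each supporting hyperplane of its domain. When this condition holds, a combination of Douglas–Rachford and visco-resolvent iterations succeeds. When it fails, no such method can realize any selection rule that depends on the zero set alone, even with randomization and unlimited memory. For the normal cone of a closed convex set, the criterion is rotundity, and no interior point is needed. For a polyhedron in $\mathbb R^d$, $d\ge3$, other than a point or the whole space, the impossibility persists with exact resolvents.

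*Keywords:* Monotone operator, resolvent, minimum norm zero, splitting method, impossibility theorem.

*2020 MSC:* 47H05, 47J25, 65J15, 90C60.

## 1. Introduction

Let $H$ be a separable real Hilbert space, and let $A$ and $B$ be maximal monotone operators on $H$. We consider the inclusion
$$0\in Ax+Bx \tag{1.1}$$
and write $Z$ for its solution set, which is convex. A splitting method treats $A$ and $B$ separately. The Douglas–Rachford method converges weakly to a solution as soon as there is one [9, 16], and anchoring makes the convergence strong [5]. When there are many solutions, the one usually wanted is that of minimum norm.

Li, Kang and Zhu [7] asked how to reach this solution without a metric projection. For an inverse strongly monotone $A$, a nonexpansive $S$ and a contraction $f$, they introduced the visco-resolvent algorithm
$$x_{n+1}=\beta_nx_n+(1-\beta_n)J^B_{\lambda_n}\big(\alpha_n\gamma f(x_n)+(1-\alpha_n)Sx_n-\lambda_nASx_n\big). \tag{1.2}$$
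Under suitable conditions it converges strongly to the point $\tilde x=P_{F(S)\cap Z}(\gamma f(\tilde x))$. For $f=0$ and $S=I$, this is the minimum norm zero.

Other results of this kind also restrict the pair $(A,B)$. Boţ, Csetnek and Meier [5] obtain the minimum norm zero when one operator is inverse strongly monotone. The visco-penalization curve of Combettes and Hirstoaga [6] reaches it when $A+B$ is maximal monotone. Bauschke, Boţ, Hare and Moursi [2] recover the projection onto $Z$ for paramonotone operators. Alotaibi, Combettes and Shahzad [1] need no such hypothesis, but they compute the nearest primal–dual pair, whose first component need not be the nearest zero.

**Remark 1.1.** These results leave a basic question. Are the extra hypotheses a defect of the known algorithms, or does every algorithm need them?

**Remark 1.2.** The lower bounds known to us do not decide this. Those in [11, 19] limit what can be achieved in a given number of steps. The impossibility theorem in [14] concerns three operators and methods with minimal storage. None of them excludes slow convergence of a general method.

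We answer the question in terms of the following property. Call $B$ **boundary strict** if
$$\langle x-y,u-v\rangle>0\qquad(u\in Bx,\ v\in By)$$
whenever $x\ne y$ and some nonzero continuous linear functional attains its maximum over $\operatorname{dom}B$ at both $x$ and $y$. The methods we consider know $B$ completely and learn about $A$ through its resolvents. A method is *stable* if it always tolerates some positive error, of its own choosing, in these resolvents.

Our main result, Theorem 3.4, assumes that $\dim H<\infty$ or that $\operatorname{dom}B$ has an interior point. It states that a stable method finds the minimum norm zero for every solvable $A$ if and only if $B$ is boundary strict. The negative half, Theorem 3.3, holds in every separable $H$ and for every selection rule that depends only on $Z$. It also covers exact resolvents when the graph of $B$ contains a suitable three-dimensional strip. This already happens for the normal cone of a line in $\mathbb R^3$.

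For the positive half we use the implicit and explicit schemes
$$x=J^B_\lambda\big(\alpha\gamma f(x)+(1-\alpha)J^A_\lambda((1-\lambda)x+\lambda Sx)\big)$$
and
$$x_{n+1}=J^B_{\lambda_n}\big(\alpha_n\gamma f(x_n)+(1-\alpha_n)J^A_{\lambda_n}((1-\lambda_n)x_n+\lambda_nSx_n)\big).$$
They adapt the idea of [6] to the setting of [7], and we show that they converge when $A+B$ is maximal. The operators in the negative half are variants of Spingarn's partial inverse [15]. Their sums with $B$ can lose maximality through a mechanism also noted in [8]. The proof combines a resisting oracle in the spirit of [10] with the kind of diagonal argument used for the Solvability Complexity Index [4].

## 2. Preliminaries

We write $J^A_\lambda=(I+\lambda A)^{-1}$ for the resolvent of $A$, and $D_A$ for the closure of $\operatorname{dom}A$, which is convex. We denote the normal cone and the metric projection of a closed convex set $C$ by $N_C$ and $P_C$, and the fixed point set of $S$ by $F(S)$. Resolvents are nonexpansive, and the resolvent identity gives
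$$\|J^A_\mu x-J^A_\lambda x\|\le|1-\mu/\lambda|\,\|x-J^A_\lambda x\|. \tag{2.1}$$

The set $Z$ is the projection onto the first factor of the Kuhn–Tucker set
$$K=\{(x,u):u\in Bx,\ -u\in Ax\}.$$
The monotonicity of $A$ and $B$ gives
$$\langle x-y,u-v\rangle=0\qquad\text{for }(x,u),(y,v)\in K. \tag{2.2}$$

**Lemma 2.1** ([12, 13, 3]). *The sum $A+B$ is maximal monotone if $\operatorname{dom}A$ meets $\operatorname{int}\operatorname{dom}B$. It is also maximal monotone if $\dim H<\infty$ and the relative interiors of $D_A$ and $D_B$ meet. If $\operatorname{dom}B$ has an interior point, then $\operatorname{int}\operatorname{dom}B=\operatorname{int}D_B$.*

**Lemma 2.2** ([3]). *Let $C$ be closed and convex and let $S:C\to C$ be nonexpansive. Then $F(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

**Lemma 2.3** ([18]). *Let $a_n\ge0$, $t_n\in(0,1)$ and $\sum t_n=\infty$. If $a_{n+1}\le(1-t_n)a_n+o(t_n)$, then $a_n\to0$.*

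The next lemma is the anchored Douglas–Rachford method; compare [5].

**Lemma 2.4.** *Suppose $Z\neq\emptyset$. Let $z_1=0$ and*
$$v_n=2J_1^Bz_n-z_n,\qquad\|y_n-J_1^Av_n\|\le2^{-n},\qquad z_{n+1}=\tfrac n{n+1}(2y_n-v_n).$$
*Then $J_1^Bz_n\to x$, where $(x,u)$ minimizes $\|x+u\|$ over $K$.*

*Proof.* The mapping $T=(2J_1^A-I)(2J_1^B-I)$ is nonexpansive, and $F(T)=\{x+u:(x,u)\in K\}$ by [2]. Without errors, $z_n\to P_{F(T)}0$ by Wittmann's theorem [17]. The distance $d_n$ between the exact and inexact iterates satisfies $(n+1)d_{n+1}\le nd_n+n2^{1-n}$, so $d_n\to0$. Finally, $J_1^B(x+u)=x$. ∎

**Lemma 2.5.** *We have $Bx+N_{D_B}(x)=Bx$ for $x\in\operatorname{dom}B$. If $(x_0,u_0),(x_1,u_1)\in\operatorname{gra}B$ and $\langle x_1-x_0,u_1-u_0\rangle=0$, then the segment joining these pairs lies in $\operatorname{gra}B$.*

*Proof.* Adding a normal vector to an element of $Bx$ gives a pair monotonically related to $\operatorname{gra}B$. For a point $(x_t,u_t)$ of the segment and $(y,v)\in\operatorname{gra}B$,
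$$\langle y-x_t,v-u_t\rangle=(1-t)\langle y-x_0,v-u_0\rangle+t\langle y-x_1,v-u_1\rangle\ge0.$$
Both claims now follow from maximality. ∎

By (2.2) and Lemma 2.5, the sets $K$ and $Z$ are convex.

**Definition 2.6.** Fix $B$. A *method* interacts with an unknown maximal monotone operator $A$. At step $n$ it chooses a *query* $(z_n,\lambda_n)\in H\times(0,\infty)$ and a tolerance $\delta_n\ge0$. It receives an *answer* $y_n$ with
$$\|y_n-J^A_{\lambda_n}z_n\|\le\delta_n,$$
and then outputs a point $x_n\in H$.

Queries, tolerances and outputs are arbitrary functions of the answers received so far, and may depend on $B$ in any way. A *randomized* method may also use a random seed, in which case these functions must be jointly measurable. A method is *stable* if $\delta_n>0$ always. It *converges to $x$ for $A$* if $x_n\to x$ almost surely, for every measurable way of giving admissible answers. Weak convergence is defined in the same way.

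**Definition 2.7.** Put $Y_2=[0,1]\times[0,\infty)$ and $Y_3=Y_2\times[0,1]$. For $k\in\{2,3\}$, a *$k$-strip* is a set
$$\{(p+L\xi,\ q+M\xi):\xi\in Y_k\},$$
where $p,q\in H$ and $L,M:\mathbb R^k\to H$ are linear maps such that $\xi\mapsto(L\xi,M\xi)$ is injective and
$$\langle L\xi,M\xi\rangle=0\ \text{ for all }\xi,\qquad Le_1\ne0,\qquad Le_2=0.$$

If $B$ is not boundary strict, its graph contains a 2-strip. Indeed, let $(x_0,u_0)$ and $(x_1,u_1)$ violate the definition, with common normal $\nu\ne0$. By Lemma 2.5 we may take $(p,q)=(x_0,u_0)$ and
$$L\xi=\xi_1(x_1-x_0),\qquad M\xi=\xi_1(u_1-u_0)+\xi_2\nu.$$

We now attach a family of operators to a $k$-strip in $\operatorname{gra}B$. For $\xi\ne0$ we have $\|(L-M)\xi\|=\|(L+M)\xi\|>0$. Hence there is an orthogonal operator $V$ on $H$ with $V(L-M)=L+M$. Decompose each $w\in H$ as
$$w=(L-M)\xi(w)+w^\perp,\qquad w^\perp\perp\operatorname{ran}(L-M).$$
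For a convex function $\phi:\mathbb R^k\to[0,\infty)$, put $\Phi(w)=\phi(\xi(w))+\frac12\|w^\perp\|^2$. Define $A_\phi$ by declaring that $a\in A_\phi x$ when
$$(x-p)+(a+q)=w+w^*,\qquad(x-p)-(a+q)=V(w-w^*) \tag{2.3}$$
for some $w\in H$ and $w^*\in\partial\Phi(w)$.

Equations (2.3) define an affine bijection $(w,w^*)\mapsto(x,a)$ of $H\times H$. Since $V$ is orthogonal, corresponding pairs satisfy
$$\langle x-x',a-a'\rangle=\langle w-w',w^*-w'^*\rangle. \tag{2.4}$$
Since $\partial\Phi$ is maximal monotone, so is $A_\phi$.

A query $(z,\lambda)$ determines the pair $x=J_\lambda^{A_\phi}z$, $a=(z-x)/\lambda$, and hence a point $w$. We call $\xi(w)$ the *label* of the query under $\phi$. By (2.1), it depends continuously on $(z,\lambda)$.

**Lemma 2.8.** (i) *Suppose that $\phi^{-1}(0)$ is a nonempty subset of $Y_k$ and that $\partial\phi=\{0\}$ on it. Then $(A_\phi+B)^{-1}0=p+L(\phi^{-1}(0))$.*

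(ii) *If $\phi'\ge\phi$ and $\xi$ is the label of $(z,\lambda)$ under $\phi$, then*
$$\|J_\lambda^{A_{\phi'}}z-J_\lambda^{A_\phi}z\|^2\le\lambda\big(\phi'(\xi)-\phi(\xi)\big).$$

*Proof.* (i) Let $\phi(\bar\xi)=0$ and $\bar w=(L-M)\bar\xi$. The pair $(\bar w,0)$ corresponds to $(p+L\bar\xi,-q-M\bar\xi)$. Since the strip lies in $\operatorname{gra}B$, the point $p+L\bar\xi$ is a zero of $A_\phi+B$.

Conversely, let $a\in A_\phi x$ and $-a\in Bx$, with corresponding pair $(w,w^*)$. By (2.2) and (2.4), $\langle w-\bar w,w^*\rangle=0$. Therefore
$$0\le\Phi(w)\le\Phi(\bar w)+\langle w^*,w-\bar w\rangle=0.$$
It follows that $w^\perp=0$ and $\phi(\xi(w))=0$. Hence $w^*=0$ and $x=p+L\xi(w)$.

(ii) Let $x$ and $x'$ be the two resolvent values, with corresponding pairs $(w,w^*)$ and $(w',w'^*)$. Adding the subgradient inequalities for $\Phi$ at $w$ and for $\Phi'$ at $w'$ gives
$$\langle w-w',w^*-w'^*\rangle\ge\Phi(w)-\Phi'(w)+\Phi'(w')-\Phi(w')\ge\phi(\xi)-\phi'(\xi).$$
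By (2.4), the left side equals $-\|x-x'\|^2/\lambda$. ∎

## 3. Main results

We begin with the two schemes for a maximal sum.

**Theorem 3.1.** *Let $C$ be a closed convex set containing $\operatorname{dom}B$. Let $S:C\to C$ be nonexpansive, let $f:C\to H$ be a $\rho$-contraction, and let $\gamma>0$ satisfy $\gamma\rho<1$. Assume that $A+B$ is maximal monotone and that $\Omega=F(S)\cap Z\neq\emptyset$. For $\alpha,\lambda\in(0,1)$, the mapping*
$$W_{\alpha,\lambda}x=J^B_\lambda\big(\alpha\gamma f(x)+(1-\alpha)J^A_\lambda((1-\lambda)x+\lambda Sx)\big)$$
*has a unique fixed point $x_{\alpha,\lambda}\in C$. As $\alpha/\lambda\to0$ and $\lambda^2/\alpha\to0$, it converges strongly to the unique point $\tilde x=P_\Omega(\gamma f(\tilde x))$.*

*Proof.* Put $g=\gamma f$ and $\kappa=1-\gamma\rho$. The mapping $W_{\alpha,\lambda}$ is a $(1-\kappa\alpha)$-contraction of $C$. The set $\Omega$ is closed and convex, so $\tilde x$ is well defined. The assumptions on the parameters imply $\lambda\to0$ and $\alpha\to0$.

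Write $x=x_{\alpha,\lambda}$, $r=x-Sx$ and $y=J^A_\lambda(x-\lambda r)$. There are $a\in Ay$ and $b\in Bx$ such that, with $c=a+r$,
$$y=x-\lambda c,\qquad b+(1-\alpha)c=\frac\alpha\lambda\big(g(x)-x\big). \tag{3.1}$$

Choose $u$ with $(\tilde x,u)\in K$. By monotonicity and (3.1),
$$\begin{aligned}0&\le\langle b-u,x-\tilde x\rangle+(1-\alpha)\langle a+u,y-\tilde x\rangle\\&=\frac\alpha\lambda\langle g(x)-x,x-\tilde x\rangle-(1-\alpha)\langle r,x-\tilde x\rangle-\alpha\langle u,x-\tilde x\rangle-(1-\alpha)\lambda\langle a+u,c\rangle.\end{aligned}$$
We use the three inequalities
$$\langle r,x-\tilde x\rangle\ge\tfrac12\|r\|^2,\qquad\langle a+u,c\rangle\ge\tfrac12\|c\|^2-\|u\|^2-\|r\|^2,$$
$$\langle x-g(x),x-\tilde x\rangle\ge\kappa\|x-\tilde x\|^2+\langle\tilde x-g(\tilde x),x-\tilde x\rangle.$$
For $\lambda\le1/4$ they give
$$\kappa\|x-\tilde x\|^2+\frac{(1-\alpha)\lambda}{\alpha}\Big(\frac{\|r\|^2}4+\frac{\lambda\|c\|^2}2\Big)\le\langle g(\tilde x)-\tilde x,x-\tilde x\rangle+\frac{\lambda^2}\alpha\|u\|^2+\lambda\|u\|\,\|x-\tilde x\|. \tag{3.2}$$

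Hence $x$ stays bounded, $r\to0$ and $\lambda\|c\|^2\to0$. By (3.1),
$$a+b=\alpha c-r+\frac\alpha\lambda\big(g(x)-x\big)\to0.$$

Let $\bar x$ be a weak cluster point of $x$. For $a'\in Az$ and $b'\in Bz$,
$$0\le\langle a-a',y-z\rangle+\langle b-b',x-z\rangle=\langle a+b-a'-b',x-z\rangle-\lambda\langle c-r-a',c\rangle.$$
In the limit, $\langle a'+b',z-\bar x\rangle\ge0$. Since $A+B$ is maximal, $\bar x\in Z$. By Lemma 2.2, $\bar x\in F(S)$. Thus $\limsup\langle g(\tilde x)-\tilde x,x-\tilde x\rangle\le0$, and (3.2) yields $x\to\tilde x$. ∎

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, put $\alpha_n=(n+1)^{-1/3}$ and $\lambda_n=(n+1)^{-1/4}$. Let $x_1\in C$ and*
$$\big\|y_n-J^A_{\lambda_n}((1-\lambda_n)x_n+\lambda_nSx_n)\big\|\le\frac1n,\qquad x_{n+1}=J^B_{\lambda_n}\big(\alpha_n\gamma f(x_n)+(1-\alpha_n)y_n\big). \tag{3.3}$$
*Then $x_n\to\tilde x$ strongly.*

*Proof.* Put $W_n=W_{\alpha_n,\lambda_n}$ and $p_n=x_{\alpha_n,\lambda_n}$. By Theorem 3.1, $p_n\to\tilde x$. By its proof, the arguments and values of both resolvents in $W_np_n$ stay bounded. Applying (2.1) to each resolvent gives
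$$\|W_{n+1}p_n-p_n\|=O\big(|\alpha_{n+1}-\alpha_n|+|1-\lambda_{n+1}/\lambda_n|\big)=O(1/n).$$
Consequently,
$$\|p_{n+1}-p_n\|\le\frac{\|W_{n+1}p_n-p_n\|}{\kappa\alpha_{n+1}}=O(n^{-2/3})=o(\alpha_n).$$
It follows that
$$\|x_{n+1}-p_{n+1}\|\le(1-\kappa\alpha_n)\|x_n-p_n\|+o(\alpha_n),$$
and Lemma 2.3 applies. ∎

We turn to the impossibility theorem. The rule $\sigma$ below is arbitrary. It may select the point of minimum norm, the viscosity solution, or the midpoint.

**Theorem 3.3.** *Consider a method, possibly randomized, and assume one of the following:*

(i) *$B$ is not boundary strict and the method is stable;*

(ii) *$\operatorname{gra}B$ contains a 3-strip.*

*Suppose that, whenever $Z$ is a nondegenerate compact segment, the method converges weakly to a point $\sigma(Z)$ that depends only on $Z$. Then there are a maximal monotone $A$ and an admissible way of answering such that $A+B$ has exactly one zero and, almost surely, the outputs do not converge weakly to it. In case* (ii) *the answers are exact.*

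*Proof.* **Step 1. A family of operators.** Fix a $k$-strip in $\operatorname{gra}B$, with $k=2$ in case (i) and $k=3$ in case (ii).

In case (i), put $\psi=\operatorname{dist}(\cdot,Y_2)^2$ and $c=p$.

In case (ii), let $\theta\in[0,1)$ be a number to be chosen in Step 2. Let $I_j=2^{-j}\big(\lfloor2^j\theta\rfloor+[0,1]\big)$ be the dyadic interval of length $2^{-j}$ containing $\theta$. Put $c=p+\theta Le_3$ and
$$\psi(\xi)=\max\Big\{\operatorname{dist}(\xi,Y_3)^2,\ \sup_{j\ge1}2^{-j}\operatorname{dist}(\xi_3,I_j)^2\Big\}. \tag{3.4}$$

A *schedule* $\varepsilon=(\varepsilon_j)$ is a finite or infinite nonincreasing sequence of rational numbers in $(0,1]$. The empty schedule is allowed. For a schedule $\varepsilon$ and $s\in\{0,1\}$, define the convex function
$$\phi_\varepsilon(\xi)=\max\Big\{\psi(\xi),\ \sup_j\varepsilon_j\big(|\xi_1-s|-\xi_2/j\big)_+^2\Big\},$$
and write $A_\varepsilon=A_{\phi_\varepsilon}$. We suppress the dependence on $s$.

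The zeros of $\phi_\varepsilon$ are the points $\xi\in Y_k$ that satisfy $|\xi_1-s|\le\xi_2/j$ for every index $j$ of $\varepsilon$, together with $\xi_3=\theta$ if $k=3$. This set is nonempty. Moreover,
$$0\le\phi_\varepsilon\le2\operatorname{dist}\big(\cdot,\phi_\varepsilon^{-1}(0)\big)^2,$$
so $\partial\phi_\varepsilon=\{0\}$ on it. By Lemma 2.8(i),
$$(A_\varepsilon+B)^{-1}0=\begin{cases}\Sigma:=c+[0,1]Le_1,&\varepsilon\text{ finite},\\ \{c+sLe_1\},&\varepsilon\text{ infinite}.\end{cases} \tag{3.5}$$

Put $G(\xi)=(1+|\xi_1|+|\xi_2|)^2$. If $\varepsilon$ has length $N$ and $\varepsilon'$ is a proper extension of it, then
$$\phi_\varepsilon\le\phi_{\varepsilon'}\le\max\{\phi_\varepsilon,\ \varepsilon'_{N+1}G\}. \tag{3.6}$$

**Step 2. Small extensions cannot be detected.** We choose $\theta$, and an admissible way of answering for each $A_\varepsilon$, so that the following holds.

> $(*)$ For each $s$ and each schedule $\varepsilon$ of finite length $N$, there are almost surely positive random variables $\eta_1,\eta_2,\dots$ with this property. If $\varepsilon'$ extends $\varepsilon$ and $\varepsilon'_{N+1}\le\min_{n\le T}\eta_n$, then the runs on $A_\varepsilon$ and $A_{\varepsilon'}$ coincide up to step $T$.

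*Case (i).* Let $\varepsilon$ be any schedule, and let $\varepsilon|j$ denote its initial part of length $j\ge0$. If $\varepsilon$ has length $N$, set $\varepsilon_{N+1}=0$.

Given a query $(z,\lambda)$ with tolerance $\delta>0$, let $\xi^j$ be its label under $\phi_{\varepsilon|j}$. Answer with $J_\lambda^{A_{\varepsilon|j}}z$ for the least $j$ such that
$$\lambda\,\varepsilon_{j+1}G(\xi^j)\le\delta^2.$$
If there is no such $j$, answer exactly. These answers are admissible by (3.6) and Lemma 2.8(ii).

If $\varepsilon$ has length $N$, the least $j$ is at most $N$. It is unchanged on passing to an extension with $\varepsilon'_{N+1}\le\delta^2/(\lambda G(\xi^N))$. Let $\eta_n$ be this positive number, evaluated at the $n$th query of the run on $A_\varepsilon$. Then $(*)$ follows by induction on the step.

*Case (ii).* All queries are answered exactly. Let $\mathcal F$ consist of the functions obtained from some $\phi_\varepsilon$, with $\varepsilon$ finite, by restricting the supremum in (3.4) to $j\le m$ for some $m$. Here $s$ and $\theta$ range over all their values. The family $\mathcal F$ is countable, because each member involves only finitely many rational numbers and dyadic intervals.

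For a query $Q$, let $\tau(Q)$ be the third coordinate of its label under the zero function. We claim:

> If $\tau(Q)\ne\theta$ and $\varepsilon$ is finite, then the label $\xi$ of $Q$ under $\phi_\varepsilon$ satisfies $\phi_\varepsilon(\xi)>0$. Moreover, the answer for $A_\varepsilon$ equals the answer for $A_\phi$ for some $\phi\in\mathcal F$.

Suppose first that $\phi_\varepsilon(\xi)=0$. Then $\partial\phi_\varepsilon(\xi)=\{0\}$, so the pair determined by $Q$ also lies in the graph of the operator attached to the zero function. Thus $\xi$ is also the label under the zero function. This gives $\tau(Q)=\xi_3=\theta$, a contradiction.

Hence $\phi_\varepsilon(\xi)>0$. The terms of the supremum in (3.4) tend to zero locally uniformly. So $\phi_\varepsilon$ agrees near $\xi$ with some $\phi\in\mathcal F$. The two functions have the same subdifferential at $\xi$, and therefore give the same answer. This proves the claim.

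For each finite list $(\phi^1,\dots,\phi^{n-1})$ from $\mathcal F$, including the empty list, run the method and answer its $i$th query using $A_{\phi^i}$. Apply $\tau$ to the resulting $n$th query. This produces countably many real random variables, none of which depends on $\theta$. Each has at most countably many atoms. Choose $\theta\in[0,1)$ that is not an atom of any of them.

Almost surely, none of these variables equals $\theta$. By the claim and induction on $n$, every run on an $A_\varepsilon$ with $\varepsilon$ finite then has labels $\xi^{(n)}$ satisfying $\phi_\varepsilon(\xi^{(n)})>0$. Put
$$\eta_n=\phi_\varepsilon(\xi^{(n)})/G(\xi^{(n)}).$$
If $\varepsilon'_{N+1}\le\eta_n$, then (3.6) gives $\phi_{\varepsilon'}(\xi^{(n)})=\phi_\varepsilon(\xi^{(n)})$. By Lemma 2.8(ii), the two operators give the same answer to the $n$th query. This proves $(*)$.

**Step 3. Diagonalization.** The segment $\Sigma$ is now fixed. Choose $s$ so that its endpoint $\bar x=c+sLe_1$ differs from $\sigma(\Sigma)$. Choose $\ell\in H$ with $\langle\ell,\sigma(\Sigma)-\bar x\rangle=2$.

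Put $\varepsilon_1=1$ and $T_0=0$. Suppose that $\varepsilon_1,\dots,\varepsilon_N$ have been chosen. By (3.5), the run for this finite schedule converges weakly to $\sigma(\Sigma)$ almost surely. So we can choose $T_N>T_{N-1}$ such that, in this run,
$$\mathbb P\big(\langle\ell,x_{T_N}-\bar x\rangle>1\big)\ge1-2^{-N}.$$
Then choose a rational $\varepsilon_{N+1}\in(0,\varepsilon_N]$ so small that
$$\mathbb P\Big(\varepsilon_{N+1}\le\min_{n\le T_N}\eta_n\Big)\ge1-2^{-N}.$$

Let $A$ be the operator of the resulting infinite schedule. By (3.5), $\bar x$ is the only zero of $A+B$. By $(*)$, the run on $A$ satisfies $\langle\ell,x_{T_N}-\bar x\rangle>1$ with probability at least $1-2^{1-N}$. By the Borel–Cantelli lemma, this inequality almost surely holds for all large $N$. Hence the outputs do not converge weakly to $\bar x$. ∎

We can now characterize the operators $B$ for which selection is possible.

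**Theorem 3.4.** *Assume that $\dim H<\infty$ or that $\operatorname{dom}B$ has an interior point. The following statements are equivalent.*

(a) *$B$ is boundary strict.*

(b) *There is a deterministic stable method such that, for every maximal monotone $A$ with $Z\neq\emptyset$, the minimum norm zero exists and the method converges strongly to it.*

(c) *There are a stable method, possibly randomized, and a rule $\sigma$ such that, for every maximal monotone $A$ with $Z\neq\emptyset$, the method converges weakly to a point $\sigma(Z)\in\overline Z$.*

*If they hold, and $C,S,f,\gamma$ are as in Theorem 3.1, then a deterministic stable method converges strongly to $\tilde x=P_\Omega(\gamma f(\tilde x))$ for every $A$ with $\Omega=F(S)\cap Z\neq\emptyset$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 3.3(i). Assume (a). We prove the last assertion, which gives (b) on taking $C=H$, $S=I$ and $f=0$.

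Call $A$ *qualified* if $0\in\operatorname{int}(D_A-D_B)$.

*If $A$ is qualified, then $A+B$ is maximal.* In finite dimension, the relative interiors of $D_A$ and $D_B$ meet. If $\operatorname{dom}B$ has an interior point, then $D_A$ meets $\operatorname{int}D_B$, since otherwise a hyperplane would separate $D_A$ from $D_B$. In either case Lemma 2.1 applies.

*If $A$ is not qualified, then $Z$ is a singleton.* The convex set $D_A-D_B$ contains $0$, and it is finite-dimensional or has an interior point. It therefore has a supporting hyperplane at $0$. That is, there is $\nu\ne0$ with
$$\langle\nu,y-x\rangle\ge0\qquad(y\in D_A,\ x\in D_B). \tag{3.7}$$
Every zero maximizes $\langle\nu,\cdot\rangle$ over $D_B$. By (2.2) and (a), there cannot be two distinct zeros.

*Qualification can be confirmed in finitely many steps.* Let $(h_i)$ be dense in $H$, so that $(J_1^Ah_i)$ is dense in $D_A$. Let $U$ be the closed unit ball. In round $m$, request points $y_1,\dots,y_m$ with $\|y_i-J_1^Ah_i\|\le1/m$, and test whether
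$$E_m:=\operatorname{conv}\{y_1,\dots,y_m\}-D_B\supset\tfrac2mU. \tag{3.8}$$
Put $E_m^*=\operatorname{conv}\{J_1^Ah_1,\dots,J_1^Ah_m\}-D_B$. Both sets are closed and convex, and their support functions differ by at most $\|\cdot\|/m$.

If (3.8) holds, then $E_m^*\supset\frac1mU$, so $A$ is qualified.

Conversely, suppose that $A$ is qualified. Then $E_{m_0}^*\supset rU$ for some $m_0$ and $r>0$. When $\operatorname{dom}B$ has an interior point, this holds because some $J_1^Ah_i$ lies in $\operatorname{int}D_B$. In finite dimension, it follows by approximating the vertices of a simplex around $0$ contained in $D_A-D_B$. Hence (3.8) holds whenever $m\ge m_0$ and $3/m\le r$.

*The method.* Alternate between one step of the iteration in Lemma 2.4 and one round of the test, and output the latest point $J_1^Bz_n$. If the test succeeds, switch permanently to (3.3). All tolerances are positive.

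If $A$ is qualified, the switch occurs, and Theorem 3.2 gives convergence to $\tilde x$. Otherwise the switch never occurs, $Z=\Omega=\{\tilde x\}$, and Lemma 2.4 gives convergence to $\tilde x$. ∎

In finite dimension, $D_B$ may be replaced in (3.8) by $\operatorname{conv}\{J_1^Bh_1,\dots,J_1^Bh_m\}$, with the same proof. The method then uses only resolvents of $B$, and is the same for all $B$.

**Remark 3.5.** Many iterations are stated without error terms but depend continuously on the resolvent values. Theorem 3.3(i) also holds, with exact answers, for every deterministic method whose queries and outputs are continuous functions of the answers received. Indeed, (3.6), Lemma 2.8(ii) and induction show that $x_T$ changes arbitrarily little, uniformly over all extensions, once $\varepsilon'_{N+1}$ is small enough. This preserves the strict inequality used in Step 3.

**Remark 3.6.** Let $B$ be the normal cone of the first coordinate axis in $\mathbb R^3$. Take $p=q=0$, $L\xi=(\xi_1,0,0)$ and $M\xi=(0,\xi_2,\xi_3)$. Then $A_\phi$ is a partial inverse of $\partial\Phi$. For every finite schedule,
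$$\min_{\xi_2,\xi_3}\phi_\varepsilon(\xi)=\operatorname{dist}(\xi_1,[0,1])^2.$$
Hence all the sums $A_\varepsilon+B$ with $\varepsilon$ finite are the same maximal monotone operator. It is the subdifferential of $\operatorname{dist}(\cdot,\Sigma)^2$ plus the indicator function of the axis.

The proof of Theorem 3.3 therefore shows more for this $B$. A method that always converges to a zero cannot have a limit that depends only on the operator $A+B$. Also, no single method finds the minimum norm zero both for all maximal sums and for all sums with a unique zero. Yet Theorem 3.2 handles the first class, and Lemma 2.4 handles the second.

**Remark 3.7.** Two successive limits always suffice when $Z\neq\emptyset$. For $t>0$, let $(x_t,u_t)$ minimize $\|x\|^2+t^2\|u\|^2$ over $K$. The algorithm of [1], applied to $(tA,tB)$, computes this pair as a strong limit. For every $(x,u)\in K$ we have $\limsup_{t\to0}\|x_t\|\le\|x\|$, so $x_t\to P_{\overline Z}0$. Theorem 3.3 shows that, in general, no method can merge the two limits into one.

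## 4. Applications

We first consider the constrained inclusion $0\in Ax+N_C(x)$, for which the resolvent of $B=N_C$ is $P_C$. Call $C$ *rotund* if every nonzero continuous linear functional attains its maximum over $C$ at no more than one point. Here we need no assumption on the dimension or on the interior.

**Theorem 4.1.** *Let $C\subset H$ be nonempty, closed and convex, and let $B=N_C$. There is a stable method that converges to $P_{\overline Z}0$ for every maximal monotone $A$ with $Z\neq\emptyset$ if and only if $C$ is rotund. In that case $Z$ is closed and the iteration of Lemma 2.4 is such a method.*

*Proof.* If $C$ is not rotund, two pairs $(x,0)$ and $(y,0)$ show that $N_C$ is not boundary strict. Theorem 3.3(i) then applies.

Let $C$ be rotund. If $Z$ is a singleton, Lemma 2.4 gives the result. Otherwise, for any $(x,u)\in K$, choose $(y,v)\in K$ with $y\neq x$. By (2.2),
$$\langle u,x-y\rangle+\langle v,y-x\rangle=0.$$
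Both terms are nonnegative, so both vanish. Thus $\langle u,\cdot\rangle$ attains its maximum over $C$ at both $x$ and $y$, which forces $u=0$. Hence $K=Z\times\{0\}$. Since $K$ is closed, so is $Z$, and the limit in Lemma 2.4 is $P_Z0$. ∎

Mixed variational inequalities correspond to $B=\partial g$.

**Corollary 4.2.** *Let $g$ be proper, lower semicontinuous and convex. Assume that $\dim H<\infty$ or that $\operatorname{dom}\partial g$ has an interior point. The statements of Theorem 3.4 hold for $B=\partial g$ if and only if $\partial g(x)\cap\partial g(y)$ contains no half-line whenever $x\ne y$.*

*Proof.* Let $u\in\partial g(x)$ and $v\in\partial g(y)$ satisfy $\langle x-y,u-v\rangle=0$. Both subgradient inequalities between $x$ and $y$ are then equalities, so $u\in\partial g(y)$. By Lemma 2.5, a common nonzero normal at $x$ and $y$ produces a half-line in the intersection.

Conversely, suppose that $x\neq y$ and that the intersection contains $u+[0,\infty)\nu$ with $\nu\neq0$. By monotonicity, $\nu$ is normal to the domain at both points. The pairs $(x,u)$ and $(y,u)$ then violate boundary strictness. ∎

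For polyhedral constraints we can also determine exactly when exact resolvents help.

**Theorem 4.3.** *Let $C\subset\mathbb R^d$ be a nonempty polyhedron that is neither a point nor the whole space, and let $B=N_C$. A method that converges to $P_{\overline Z}0$ for every maximal monotone $A$ with $Z\neq\emptyset$ exists if and only if $d\le2$. A stable one exists if and only if $d=1$.*

*Proof.* The set $C$ is rotund exactly when $d=1$. So the statement about stable methods follows from Theorem 4.1.

Let $d\ge3$. If $\dim C\ge2$, some nonzero vector $\nu$ is normal to $C$ at every point of a parallelogram in $C$. The product of this parallelogram with $[0,\infty)\nu$ is a 3-strip in $\operatorname{gra}B$. If $\dim C=1$, take a segment of $C$ and two independent vectors $\nu,\nu'$ orthogonal to it. The product of the segment with $[0,\infty)\nu+[0,1]\nu'$ is a 3-strip. In both cases Theorem 3.3(ii) applies.

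Let $d=2$. Only finitely many unit vectors $\nu$ expose a one-dimensional face $F_\nu$ of $C$. Choose a countable dense subset of each set $F_\nu\times[0,\infty)\nu$. A pair $(x,u)$ in one of these sets belongs to $K$ exactly when $J_1^A(x-u)=x$, which one exact query decides.

Run these queries alongside the method in the proof of Theorem 3.4, with $S=I$ and $f=0$. Until (3.8) succeeds, output the zero of least norm found by these queries. If none has been found, output the Douglas–Rachford point.

This method converges correctly if $A$ is qualified or $Z$ is a singleton. In the remaining case, take a unit vector $\nu$ satisfying (3.7). Then $Z\subset F_\nu$, and $K+[0,\infty)(0,\nu)\subset K$ by Lemma 2.5.

Let $(x,u),(y,v)\in K$ with $x\ne y$. As in Theorem 4.1, $u$ and $v$ are orthogonal to $x-y$, so they are multiples of $\nu$. By convexity, $K$ contains $[x,y]\times[b,\infty)\nu$ for some $b\geq0$. The zeros found by the queries are therefore dense in $Z$, and the outputs converge to $P_{\overline Z}0$. ∎

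**Remark 4.4.** Two questions remain. The first is to characterize the operators $B$ that admit a stable method when $H$ is infinite-dimensional, $\operatorname{dom}B$ has empty interior and $B$ is not a normal cone. Theorem 3.3 shows that boundary strictness is necessary there. The second is to extend the characterization for exact resolvents from polyhedral constraints to general $B$.
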